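\documentclass[aps,prl,10pt,a4paper,reprint,nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usetikzlibrary{shapes.geometric,arrows.meta}
\tikzset{
 obs/.style={regular polygon,regular polygon sides=3,draw,thick,inner sep=0pt,minimum size=7mm,fill=GreenYellow},
 lat/.style={circle,draw,thick,inner sep=0pt,minimum size=6mm,fill=Melon},
 ed/.style={-{Latex[length=1.6mm]},thick}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ot}{\otimes}
\newcommand{\id}{\openone}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\dn}{\downarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
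\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Non-spurious quantum correlations and certified randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khanna, Pusey and Colbeck [arXiv:2609.04157] call a non-classical quantum correlation spurious if another causal structure explains it classically without fine tuning, and suggest that the non-spurious ones are suited to device-independent tasks. We prove that, in their framework, a correlation certifies private randomness without a trusted causal structure if and only if it is not spurious. The main step is a result for trusted structures that was previously known for Bell scenarios: in \emph{every} causal structure with parentless latent nodes, \emph{every} non-classical correlation is unpredictable to a quantum eavesdropper, even one who purifies all the sources and measures them jointly. Her error probability is at least an explicit power of the distance to the classical set, whatever the dimensions of the systems. We then let latent nodes have parents. The equivalence survives for a class that includes the Bell and bi-locality structures, but not in general: we construct a non-spurious quantum correlation for which an eavesdropper can then predict every observed variable with certainty.
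\end{abstract}
\maketitle

\section{Introduction}
Bell's theorem~\cite{bell} has two uses. It shows that certain quantum correlations have no classical explanation, and it shows that the outcomes displaying them could not have been known in advance, which underlies device-independent randomness generation~\cite{colbeck,pironio}. Both conclusions are usually drawn within a causal structure that is taken on trust. Wood and Spekkens~\cite{wood} removed this trust from the first conclusion by showing that no causal structure explains a Bell violation classically unless it is fine tuned. Khanna, Pusey and Colbeck~\cite{KPC} found that other causal structures behave differently. Some have \emph{spurious} quantum correlations, which are classical and free of fine tuning in a second structure, even one with the same causal order. Others, such as the bi-locality structure, have none.

These authors end by proposing the non-spurious correlations as candidates for device-independent tasks. Here we ask whether the second use of Bell's theorem in fact extends to all of them. Suppose that an eavesdropper, Eve, may choose the causal structure as well as the states and measurements, provided that she reproduces the observed distribution without fine tuning. A spurious correlation is then useless, since she can implement its classical explanation. The question is whether anything else can go wrong.

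This question is already difficult for a trusted structure. For Bell scenarios, Ramanathan, Liu, Wu and Pironio~\cite{RLWP} showed that every non-local quantum correlation contains randomness, on average over the settings, using a technique from~\cite{KKMTV} (see also~\cite{MS}). The statement is false for an eavesdropper limited only by no-signalling~\cite{acin}. In other causal structures, randomness has been certified for particular distributions, by self-testing or numerically~\cite{agresti,sekatski,minati,CCWW,variational}, and it is known that individual parties can be predictable although the correlation is non-classical~\cite{CCWW}. We are not aware of a general result. The Bell argument does not supply one, because it builds a single hidden variable shared by everyone. In a network without settings, any distribution has such an explanation. What is needed is an \emph{independent} classical variable for each source, although Eve's measurement may be entangled across the sources.

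We show that these variables can always be found. If Eve predicts the observed variables well, then their distribution is close to one that is classical in the same causal structure (Theorem~\ref{th:trusted}). This applies, for example, to every non-classical distribution in the triangle. It follows that the correlations that certify randomness without a trusted structure are exactly the non-spurious ones, and that one seedless procedure extracts a private bit from all of them (Theorem~\ref{th:main}).

As in~\cite{KPC}, these results concern quantum models in which the latent nodes are parentless. Randomness certification without this restriction was left for future work in~\cite{CCWW}. We show that the restriction can be dropped for all the non-spurious examples of~\cite{KPC} (Theorem~\ref{th:free}), but that it cannot be dropped in general (Theorem~\ref{th:counter}).

\section{Correlations and eavesdroppers within a causal structure}
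A \emph{causal structure} $G$ is a finite directed acyclic graph whose nodes are observed or latent. The observed nodes $X_1,\ldots,X_n$, with $n\geq2$, are numbered so that each comes after its ancestors. They have $D<\infty$ joint values $x=(x_1,\ldots,x_n)$, and $x_k^\dn$ denotes the values of the \emph{observed} parents of $X_k$. We call $G$ \emph{exogenous} if its latent nodes are parentless.

We assume throughout that each observed node has a \emph{private} latent parent, with no parents and no other child. Adding such nodes affects neither the achievable distributions nor the $d$-separations among observed nodes. Their purpose is to give Eve access to local noise, including that used to choose settings.

\begin{definition}[Classical correlations]
The set $\cC_G$ consists of the observed marginals of those distributions over all nodes that factorise into the conditional distributions of each node given its parents. We write
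\[\Delta_G(P)=\inf_{Q\in\cC_G}\|P-Q\|_1 .\]
\end{definition}

A distribution $P$ is \emph{faithful} to $G$ (not fine tuned) if its conditional independences are exactly the $d$-separations~\cite{pearl} among the observed nodes of $G$. For a latent node $L$, let $R(L)$ be the set of observed nodes reached from $L$ by a directed path with no observed intermediate node. Let $G^\circ$ be the exogenous structure that has one latent node with children $R$ for each distinct non-empty set $R=R(L)$, and that has $X_l\to X_k$ whenever $G$ has a directed path from $X_l$ to $X_k$ with no observed intermediate node. We use three standard facts.
\begin{itemize}
\item[(F1)] $G$ and $G^\circ$ have the same classical correlations, and the same $d$-separations and causal order among observed nodes. These are also unchanged if we delete from an exogenous structure a latent node whose children are all children of another latent node~\cite{evans}.
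\item[(F2)] In an exogenous structure, each classical latent variable can be taken to have at most $D$ values (by Carath\'eodory's theorem; see~\cite{RGW}). Hence $\cC_G$ is compact, and $\Delta_G(P)>0$ whenever $P\notin\cC_G$.
\item[(F3)] Each $d$-separation among observed nodes gives a conditional independence in every classical or quantum model~\cite{HLP}. Every causal structure has a faithful classical distribution with finite alphabets~\cite{meek}.
\end{itemize}

\begin{definition}[Quantum model]
Let $G$ be exogenous, with latent nodes (\emph{sources}) $\Lambda_1,\ldots,\Lambda_m$. A \emph{quantum model} assigns a separable Hilbert space $\cH_s^k$ to each edge $\Lambda_s\to X_k$ and a state $\rho_s$ on $\bigotimes_k\cH_s^k$ to each source. For each $k$ and $x_k^\dn$ it assigns a POVM $\{M_k(x_k|x_k^\dn)\}_{x_k}$ on $\bigotimes_s\cH_s^k$, which we call \emph{laboratory $k$}. It is a model for $P$ if $P(x)=\tr(\rho\,\Pi(x))$, where
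\[\rho=\bigotimes_s\rho_s,\qquad \Pi(x)=\bigotimes_kM_k(x_k|x_k^\dn).\]
\end{definition}

\begin{definition}[Guessing probability]
In a quantum model, Eve holds systems $E_1,\ldots,E_m$, where $\ket{\psi_s}$ is a purification of $\rho_s$ on $E_s$. With $\ket\psi=\bigotimes_s\ket{\psi_s}$, her \emph{guessing probability} is
\[g=\sup_F\sum_x\bra\psi\Pi(x)\ot F(x)\ket\psi,\]
where $F$ ranges over all POVMs on $E_1\ldots E_m$.
\end{definition}

Any other extension of $\rho$ can be produced from this one by a channel on Eve's side. Thus she has all the information about the sources that quantum theory allows, while the laboratories are closed to her. This is the quantum version of the adversary of~\cite{CCWW}. When there are several runs, they are independent and use the same model, and Eve may measure all her systems together.

Finally, we recall the notion introduced in~\cite{KPC}. Let $P$ have a quantum model in an exogenous structure $H$, be faithful to $H$, and lie outside $\cC_H$. We call such a $P$ a \emph{non-classical quantum correlation in $H$}.

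\begin{definition}[Spurious correlations]
A causal structure $G$ is \emph{admissible} for $P$ if $P$ is faithful to $G$. We say that $P$ is \emph{spurious} if $P\in\cC_G$ for some admissible $G$.
\end{definition}

There are two relativistic variants in~\cite{KPC}. In one, an admissible $G$ must also respect a given spacetime order for $H$ on the observed nodes. In the other, it must order the observed nodes exactly as $H$ does. All our results hold under each of the three meanings of ``admissible''. By (F1), $G$ is admissible if and only if $G^\circ$ is.

\section{Results}
Our aim is to show that non-spurious correlations are unpredictable in every admissible structure. We first treat a single structure.

\begin{theorem}\label{th:trusted}
Let $G$ be an exogenous causal structure in which each observed node has at most $d$ latent parents. If, in some quantum model for $P$ in $G$, a measurement by Eve gives the values of $X_1,\ldots,X_{n-1}$ with probability $1-\eps$, then
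\begin{equation}\label{eq:bound}
\eps\geq\left(\frac{\Delta_G(P)^2}{20\,nD}\right)^{2n(d+1)}.
\end{equation}
In particular, the supremum of $g$ over all quantum models for $P$ in $G$ equals $1$ if and only if $P\in\cC_G$.
\end{theorem}

The idea is to take many copies of each source and to use the \emph{label} of a copy as the classical variable of that source. We measure the copies repeatedly until the laboratories are almost uncorrelated given the outcomes (Lemma~\ref{lm:decouple}). This is always possible, and it yields a classical distribution, though in general one far from $P$. If Eve can predict the outcomes, however, she can imitate these measurements from her side (Lemma~\ref{lm:mirror}), and nothing that she does can shift an average over many independent copies (Lemma~\ref{lm:average}).

The use of copies comes from quantum inflation~\cite{qinflation}, and the use of labels as latent variables from the proof that classical inflation is complete~\cite{NW}. Lemma~\ref{lm:decouple} adapts the method of removing correlations by conditioning~\cite{RT,BH}, and Lemma~\ref{lm:mirror} is a sequential measurement argument of the kind used in~\cite{KKMTV,MS,RLWP}.

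Fix a model as in the theorem, and let $F$ be Eve's measurement. By Naimark's theorem we may take all the $M_k$ and $F$ to be projective. The pure ancillas needed are included in the private sources and in $E_1$, and the joint distribution of the outcomes and the guess does not change.

Take $N$ copies of each source, so that the total state is $\ket\Psi=\ket\psi^{\ot N}$. Laboratory $k$ now holds all copies of its systems. An \emph{index} $\bi=(i_1,\ldots,i_m)\in\mathbb{Z}_N^m$ selects one copy of each source. Let $M_k^\bi$ be $M_k$ applied to the selected copies. It depends only on those $i_s$ for which $\Lambda_s\to X_k$. Operators of different laboratories commute, whatever their indices. The projectors
\[\Pi_k^\bi(x_1\ldots x_k)=\prod_{l\leq k}M_l^\bi(x_l|x_l^\dn)\]
form a projective measurement on the first $k$ laboratories, which we call a \emph{test of depth $k$}. A test with outcome $u$ takes a state $\chi$ to $\Pi_k^\bi(u)\chi\Pi_k^\bi(u)$, up to normalisation.

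Let $\EE_\bi$ denote the uniform average over indices, and put $\bar\Pi(x)=\EE_\bi\Pi_n^\bi(x)$. For a state $\chi$ of the laboratories, write $\langle A\rangle_\chi=\tr(\chi A)$ and define
\begin{align*}
P_\chi(x)&=\langle\bar\Pi(x)\rangle_\chi,\\
Q_\chi(x)&=\EE_\bi\prod_{l\leq n}\langle M_l^\bi(x_l|x_l^\dn)\rangle_\chi,\\
\delta_k(\chi)&=\EE_\bi\sum_{x_1\ldots x_k}\Big|\langle\Pi_k^\bi(x_1\ldots x_k)\rangle_\chi\\[-1ex]
&\hspace{6.5em}-\prod_{l\leq k}\langle M_l^\bi(x_l|x_l^\dn)\rangle_\chi\Big|.
\end{align*}
For \emph{every} $\chi$ we have $Q_\chi\in\cC_G$, since the $i_s$ are independent and the $l$th factor involves only the parents of $X_l$. Moreover $\|P_\chi-Q_\chi\|_1\leq\delta_n(\chi)$, and so
\begin{equation}\label{eq:triangle}
\Delta_G(P)\leq\|P-P_\chi\|_1+\delta_n(\chi).
\end{equation}

\begin{lemma}\label{lm:decouple}
Let $T\geq1$ be an integer and $1\leq k\leq n$. There is a random sequence $\mathcal{S}_k$ of fewer than $T^{k-1}$ tests, all of depth less than $k$ and chosen independently of the outcomes, with the following property. For any initial state, the state $\chi$ after the tests, conditioned on their choice and their outcomes, satisfies
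\[\EE\,\delta_k(\chi)\leq(k-1)\sqrt{N^dD/T}.\]
\end{lemma}
\begin{proof}
Since $\delta_1=0$, we can take $\mathcal{S}_1$ to be empty. Suppose that $\mathcal{S}_k$ is given, with $k<n$. A \emph{round} consists of a fresh sample of $\mathcal{S}_k$ followed by a test of depth $k$ with a fresh uniform index. To form $\mathcal{S}_{k+1}$, choose $t$ uniformly from $\{0,\ldots,T-1\}$, perform $t$ rounds, and finish with a fresh sample of $\mathcal{S}_k$. This uses fewer than $T^k$ tests, all of depth at most $k$. Because it ends with $\mathcal{S}_k$, the bound on $\EE\,\delta_k$ holds for its final state.

Let $D_1$ be the number of values of $X_{k+1}$ and $D_2$ the number of joint values of its observed parents, so that $D_1D_2\leq D$. Laboratory $k+1$ has at most $N^dD_2$ measurements $M_{k+1}^\bi(\,\cdot\,|x_{k+1}^\dn)$. Label them by $a$, and let $p_a(\chi)\in\mathbb{R}^{D_1}$ be the outcome distribution of $a$ in the state $\chi$.

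Suppose that a test of depth $k$ with uniform index is applied to $\chi$. Let $\chi'$ be the resulting state, and let $a^*$ be the measurement of laboratory $k+1$ determined by the index and outcome of the test. Put
\[\gamma(\chi)=\EE\,\|p_{a^*}(\chi')-p_{a^*}(\chi)\|_1.\]
Since the test commutes with laboratory $k+1$, this equals
\[\EE_\bi\sum_{x_1\ldots x_{k+1}}\big|\langle\Pi_{k+1}^\bi\rangle_\chi-\langle\Pi_k^\bi\rangle_\chi\langle M_{k+1}^\bi\rangle_\chi\big|,\]
where we have suppressed the arguments. The triangle inequality therefore gives $\delta_{k+1}(\chi)\leq\delta_k(\chi)+\gamma(\chi)$.

To bound $\gamma$, imagine performing $T$ complete rounds. Let $\chi_t$ and $\chi_t'$ be the states just before and just after the last test of round $t+1$. The final state of $\mathcal{S}_{k+1}$ is distributed as $\chi_t$ with $t$ uniform. None of the tests acts on laboratory $k+1$, so for each fixed $a$ the vector $p_a$ evolves as a martingale. Its increments are orthogonal and its Euclidean norm is at most $1$, whence
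\[\sum_{t=0}^{T-1}\EE\,\|p_a(\chi_t')-p_a(\chi_t)\|_2^2\leq1.\]
We now apply the Cauchy--Schwarz inequality and bound the term $a=a^*$ by the sum over all $a$:
\begin{align*}
\frac1T\sum_t\EE\,\gamma(\chi_t)&\leq\Big(\frac{D_1}{T}\sum_{a,t}\EE\,\|p_a(\chi_t')-p_a(\chi_t)\|_2^2\Big)^{1/2}\\
&\leq\sqrt{N^dD/T}.
\end{align*}
This completes the induction.
\end{proof}

The next lemma is the only place where Eve's ability to guess is used.

\begin{lemma}\label{lm:mirror}
Apply a fixed sequence of $\ell$ tests of depth less than $n$ to $\rho^{\ot N}$, and let $\tilde\chi_w$ be the unnormalised state for the outcome string $w$. There are positive operators $\tau_w$ with $\sum_w\tau_w=\rho^{\ot N}$ and
\[\sum_w\|\tilde\chi_w-\tau_w\|_1\leq2\ell\sqrt{2\eps}.\]
\end{lemma}
\begin{proof}
Write $\{A_j(u)\}_u$ for the $j$th test, and suppose that it has depth $k$ and index $\bi$. Let $\{B_j(u)\}_u$ be the projective measurement in which Eve applies $F$ to copy $i_s$ of each $E_s$ and keeps only her guess for $X_1,\ldots,X_k$. The selected copies are jointly in the state $\ket\psi$. Hence $A_j$ and $B_j$ agree on $\ket\Psi$ with probability at least $1-\eps$, and
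\begin{equation}\label{eq:agree}
\sum_u\big\|(A_j(u)-B_j(u))\ket\Psi\big\|^2\leq2\eps.
\end{equation}
For $0\leq j\leq\ell$ define the unit vector
\begin{multline*}
\ket{\Phi_j}=\sum_w\ket w\ot B_1(w_1)\cdots B_j(w_j)\\[-1ex]
\times A_\ell(w_\ell)\cdots A_{j+1}(w_{j+1})\ket\Psi.
\end{multline*}
Every $B$ commutes with every $A$. Thus $\ket{\Phi_{j-1}}-\ket{\Phi_j}$ is the image of $\sum_u\ket u\ot(A_j(u)-B_j(u))\ket\Psi$ under an isometry, namely the one that performs and records the other $\ell-1$ measurements. By~\eqref{eq:agree},
\[\|\ket{\Phi_0}-\ket{\Phi_\ell}\|\leq\ell\sqrt{2\eps},\]
and the corresponding projectors differ by at most twice this amount in trace norm.

Now dephase the register $w$ and trace out Eve. From $\ket{\Phi_0}$ we obtain the operators $\tilde\chi_w$. From $\ket{\Phi_\ell}$ we obtain operators $\tau_w$, and these sum to $\rho^{\ot N}$ because only Eve's systems have been measured. Neither operation increases the trace norm.
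\end{proof}

\begin{lemma}\label{lm:average}
If $\tau_w\geq0$ and $\sum_w\tau_w=\rho^{\ot N}$, then
\[\sum_{w,x}\big|\tr\big(\tau_w(\bar\Pi(x)-P(x)\id)\big)\big|\leq\sqrt{D/N}.\]
\end{lemma}
\begin{proof}
Fix $x$ and put $Y=\bar\Pi(x)-P(x)\id$. Then
\[\sum_w|\tr(\tau_wY)|\leq\tr(\rho^{\ot N}|Y|)\leq\|Y\ket\Psi\|.\]
We can write $Y=\EE_\bi Y_\bi$, where
\[Y_\bi=\frac1N\sum_{j\in\mathbb{Z}_N}\Pi_n^{\bi+(j,\ldots,j)}(x)-P(x)\id.\]
The $N$ projectors in this sum act on disjoint copies of the sources, so they describe independent events of probability $P(x)$. Therefore $\|Y_\bi\ket\Psi\|^2\leq P(x)/N$. By the triangle inequality the same bound holds for $Y$. Finally, $\sum_x\sqrt{P(x)}\leq\sqrt D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trusted}]
Write $\Delta=\Delta_G(P)$ and take $T=n^2N^{d+1}$. By Lemma~\ref{lm:decouple}, some fixed sequence of $\ell<T^{n-1}$ tests of depth less than $n$, applied to $\rho^{\ot N}$, has
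\[\sum_wq_w\,\delta_n(\chi_w)\leq\sqrt{D/N}.\]
Here $q_w=\tr\tilde\chi_w$ and $\chi_w=\tilde\chi_w/q_w$, and outcomes of probability zero are omitted. Because $\bar\Pi$ is a POVM, every Hermitian trace-class $Z$ obeys
\[\sum_x|\tr(Z(\bar\Pi(x)-P(x)\id))|\leq2\|Z\|_1.\]
Using this with $Z=\tilde\chi_w-\tau_w$, Lemmas~\ref{lm:mirror} and~\ref{lm:average} give
\[\sum_wq_w\|P_{\chi_w}-P\|_1\leq\sqrt{D/N}+4\ell\sqrt{2\eps}.\]
Inequality~\eqref{eq:triangle} holds for each $\chi_w$ separately. Averaging it over $w$, we find that for every $N$,
\begin{equation}\label{eq:allN}
\Delta\leq2\sqrt{D/N}+6\,T^{n-1}\sqrt\eps.
\end{equation}
Note that this step does not require $\cC_G$ to be convex.

We may assume that $0<\Delta\leq2$. Choose $N=\lceil16D/\Delta^2\rceil$ and put $z=\Delta^2/(20nD)$. Then $z\leq\Delta/12<1$ and $N\leq1/(nz)$. As $d\geq1$, it follows that $T\leq z^{-(d+1)}$. The first term on the right of~\eqref{eq:allN} is at most $\Delta/2$, so
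\[\sqrt\eps\geq\frac{\Delta}{12\,T^{n-1}}\geq z^{(n-1)(d+1)+1}\geq z^{n(d+1)},\]
which is~\eqref{eq:bound}.

A guess of all the variables includes a guess of the first $n-1$. Hence, by (F2), $g$ is bounded away from $1$ when $P\notin\cC_G$. If $P\in\cC_G$, take a classical model and move the randomness of each response into the private latent parent of that node. The observed variables are then functions of the latent ones, of which Eve holds copies, so $g=1$.
\end{proof}

We next turn unpredictability into a private bit. Perform $r$ runs for each of the $D$ values $x$, fixing in advance which runs belong to which value. Let the \emph{parity bit} $B$ be the number of runs whose outcome equals their assigned value, modulo $2$. This procedure needs no seed and does not depend on $P$ or on the causal structure. (For parity as a seedless extractor in Bell scenarios, see~\cite{FM}.)

\begin{lemma}\label{lm:parity}
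If a quantum model has $g\leq1-\eps$, then the joint state of $B$ and Eve's systems is within trace distance $\frac12e^{-2r\eps}$ of one in which $B$ is uniform and independent of her systems.
\end{lemma}
\begin{proof}
We may use the canonical purification $\ket\psi=(\sqrt\rho\ot\id)\sum_j\ket{jj}$. Eve's unnormalised state for the outcome $x$ is then $(\sqrt\rho\,\Pi(x)\sqrt\rho)^{\mathsf T}$. Put $U_x=\id-2\Pi(x)$. The difference between her unnormalised states for $B=0$ and $B=1$ is the tensor product, over the runs, of the operators $(\sqrt\rho\,U_x\sqrt\rho)^{\mathsf T}$. The distance in question is thus $\frac12\prod_x\|\sqrt\rho\,U_x\sqrt\rho\|_1^r$. By H\"older's inequality and $\|\rho^{1/4}\|_4=1$,
\[\|\sqrt\rho\,U_x\sqrt\rho\|_1^2\leq\|\rho^{1/4}U_x\rho^{1/4}\|_2^2=1-4\eta_x\leq e^{-4\eta_x},\]
where $\eta_x=P(x)-\tr(\sqrt\rho\,\Pi(x)\sqrt\rho\,\Pi(x))$. The POVM $F(x)=\Pi(x)^{\mathsf T}$ guesses correctly with probability $1-\sum_x\eta_x$. Hence $\sum_x\eta_x\geq\eps$, and the claim follows.
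\end{proof}

We can now remove the trust in the causal structure.

\begin{theorem}\label{th:main}
Let $P$ be a non-classical quantum correlation in $H$.
\begin{itemize}
\item[(a)] If $P$ is spurious, it has a quantum model with $g=1$ in an admissible exogenous structure. In this model Eve knows every function of the data.
\item[(b)] If $P$ is not spurious, there is $\eps_P>0$ such that every quantum model for $P$, in every admissible exogenous structure, has $g\leq1-\eps_P$. In all these models the parity bit is within trace distance $\frac12e^{-2r\eps_P}$ of a uniform private bit.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $G$ be admissible with $P\in\cC_G$. By (F1), $G^\circ$ is admissible and $P\in\cC_{G^\circ}$. The last paragraph of the proof of Theorem~\ref{th:trusted} supplies the model.

(b) A quantum model in an exogenous $G$ becomes a model in $G^\circ$, with the same $g$, when sources with the same children are merged and childless ones are dropped. There are finitely many structures of the form $G^\circ$ on the given observed nodes, and each has $d\leq2^{n-1}$. By (F2), the minimum $\Delta$ of $\Delta_{G^\circ}(P)$ over the admissible ones is positive. Theorem~\ref{th:trusted} then gives the first claim with
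\[\eps_P=\big(\Delta^2/(20nD)\big)^{n(2^n+2)},\]
and Lemma~\ref{lm:parity} gives the second.
\end{proof}

In case (b), each run therefore has conditional min-entropy at least $-\log_2(1-\eps_P)>0$~\cite{KRS}. Since Eve is given all the classical randomness used in the run, none of this entropy is inherited from the settings.

These theorems decide the status of the examples in~\cite{KPC}. Every non-classical quantum correlation in the triangle, in the instrumental structure, or in their structures $H_1$, $H_2$ and $H_3$ is spurious. It certifies randomness if that structure is trusted, and none otherwise. Every one in the Bell structure, the bi-locality structure or their $H_4$ is non-spurious~\cite{wood,KPC}, and certifies randomness in both cases.

So far Eve has been confined to exogenous structures. Classically this is no loss, by (F1), but latent nodes with parents can enlarge the set of quantum correlations~\cite{qinflation,CW}. In a general quantum model~\cite{HLP}, each edge leaving a latent node carries a quantum system. A latent node with parents applies a channel from its incoming to its outgoing systems, which may depend on the values of its observed parents. Eve holds purifications of the states prepared at the parentless latent nodes.\footnote{If she also received the environments of the channels, any measurement could be moved to a latent node that leaks its outcome, and no correlation could certify randomness.}

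Call two observed variables \emph{inseparable} in $P$ if they are dependent conditioned on every subset of the others, including the empty one. This can be read off from $P$.

\begin{theorem}\label{th:free}
If no three variables are pairwise inseparable in $P$, then Theorem~\ref{th:main}(b) holds, with the same $\eps_P$, for general quantum models in all admissible structures.
\end{theorem}
\begin{proof}
Let $G$ be admissible and let $L$ be latent. Any two members of $R(L)$ are joined by a path that has no collider and whose intermediate nodes are latent. The same is true of an observed parent of $L$ and any member of $R(L)$. Such paths cannot be blocked by observed nodes, so by faithfulness these pairs are inseparable. Hence $|R(L)|\leq2$, and if $|R(L)|=2$ then $L$ has no observed parent.

A latent parent $L'$ of $L$ has $R(L')\supseteq R(L)$. So, for each pair $\{X_k,X_l\}$, the latent nodes with $R(L)=\{X_k,X_l\}$ have no parents outside this group. Together they prepare a fixed state, and we replace them by a single source. Among the latent nodes with $R(L)=\{X_k\}$, we merge the parentless ones into the private source of $X_k$ and absorb the others into its POVMs. Those with $R(L)=\emptyset$ are discarded, along with their incoming systems.

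The result is a quantum model for $P$ in the admissible exogenous structure $G^\circ$. Eve's original systems form an extension of the state of the new sources, so she can produce them from its purification. The bounds for the new model therefore apply to the original one.
\end{proof}

For faithful distributions, the inseparable pairs form a path in the Bell structure, a tree in the bi-locality structure and a four-cycle in $H_4$. Theorem~\ref{th:free} thus covers all three. Some condition of this kind is needed, as we now show.

\begin{theorem}\label{th:counter}
There is a non-classical quantum correlation $P$ in an exogenous structure $H_*$ that is not spurious, but that has a general quantum model with $g=1$ in a structure $G_*$. The structures $G_*$ and $H_*$ have the same $d$-separations and the same causal order among their observed nodes.
\end{theorem}

The idea is to observe only those products of measurement outcomes that commute with the state. Eve can predict these, but they can still obey the contradictory parity constraints of the Mermin--Peres magic square~\cite{mermin,peres}, which are associated with the graph $K_{3,3}$~\cite{arkhipov}. The operators we use are the bond operators of Kitaev's model~\cite{kitaev}, placed on this graph.

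Let $K_{3,3}$ have left vertices $a\in\mathbb{Z}_3$ and right vertices $b\in\mathbb{Z}_3$, and give the edge $ab$ the colour $a+b\in\mathbb{Z}_3$. Each vertex meets each colour once. There are six perfect matchings, $\{a+b=t\}$ and $\{b-a=t\}$ for $t\in\mathbb{Z}_3$, and each edge lies in exactly two of them. Put a qubit on each vertex, and let $\sigma_0,\sigma_1,\sigma_2$ be the Pauli $X$, $Y$ and $Z$ operators. For an edge $e=uv$ of colour $c(e)$ and a perfect matching $\pi$, define
\[K_e=\sigma_{c(e)}^{(u)}\sigma_{c(e)}^{(v)},\qquad W_\pi=\prod_{e\in\pi}K_e.\]

\begin{lemma}\label{lm:state}
There are a six-qubit state $\omega$ and signs $s_\pi$ such that $\omega$ commutes with every $K_e$, $W_\pi\omega=s_\pi\omega$ for every $\pi$, and $\prod_\pi s_\pi=-1$.
\end{lemma}
\begin{proof}
The operators of two distinct edges anticommute if the edges meet, and commute otherwise. An edge outside $\pi$ meets exactly two edges of $\pi$. So every $K_e$ commutes with every $W_\pi$, and the $W_\pi$ commute with each other. Let $\omega$ be the normalised projector onto one of their joint eigenspaces, with eigenvalues $s_\pi$.

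The matchings $\{a+b=t\}$ have $W_\pi=\sigma_t^{\ot6}$, and the product of these three operators is $\mathrm{i}^6\id=-\id$. In the matching $\{b-a=t\}$, the left vertex $a$ meets colour $2a+t$ and the right vertex $b$ meets colour $2b-t$. The product over $t=0,1,2$ gives $\mathrm{i}$ at each left vertex and $-\mathrm{i}$ at each right vertex, and so equals $\id$. Hence $\prod_\pi W_\pi=-\id$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}
\node[lat] (L) at (0,2.6) {$\Lambda$};
\node[obs] (Su) at (-3,2.6) {$S_u$};
\node[obs] (Sv) at (3,2.6) {$S_v$};
\node[obs] (Au) at (-3,0) {$A_u$};
\node[obs] (Av) at (3,0) {$A_v$};
\node[obs] (O) at (0,0) {$O_e$};
\node[lat,draw=red] (Lu) at (-0.75,1.3) {$L_u$};
\node[lat,draw=red] (Lv) at (0.75,1.3) {$L_v$};
\draw[ed] (L)--(Au); \draw[ed] (L)--(Av); \draw[ed] (L)--(O);
\draw[ed] (Su)--(Au); \draw[ed] (Sv)--(Av);
\draw[ed] (Su)--(O); \draw[ed] (Sv)--(O);
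\draw[ed,draw=red] (L)--(Lu); \draw[ed,draw=red] (L)--(Lv);
\draw[ed,draw=red] (Su)--(Lu); \draw[ed,draw=red] (Sv)--(Lv);
\draw[ed,draw=red] (Lu)--(O); \draw[ed,draw=red] (Lv)--(O);
\end{tikzpicture}
\caption{The part of $H_*$ (black) and $G_*$ (black and red) belonging to one edge $e=uv$ of $K_{3,3}$. Triangles are observed and circles are latent. Private latent nodes are not shown.}
\label{fig:counter}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
The structure $H_*$ has observed nodes $S_v$ and $A_v$ for each vertex $v$, and $O_e$ for each edge $e$. A source $\Lambda$ is a parent of every $A_v$ and every $O_e$. The node $S_v$ is a parent of $A_v$ and of the three $O_e$ with $v\in e$. To form $G_*$, add for each $v$ a latent node $L_v$ whose parents are $\Lambda$ and $S_v$ and whose children are these three $O_e$ (Figure~\ref{fig:counter}). By (F1), the two structures have the same observed $d$-separations and causal order.

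We first define a distribution $P_1$. The settings $S_v$ are independent uniform colours. An edge $e=uv$ is \emph{active} if $S_u=S_v=c(e)$. Active edges are pairwise disjoint. Let $q_v=\pm1$ be the outcome of measuring $\sigma_{S_v}$ on qubit $v$ of $\omega$, and let the $\mu_v$ be independent uniform signs. Set $O_e=1$ for inactive edges, and
\begin{equation}\label{eq:honest}
A_v=q_v\mu_v,\qquad O_{uv}=\mu_u\mu_v\ \text{ for active }uv.
\end{equation}
This is a quantum model in $H_*$, with $\Lambda$ distributing the signs and sending qubit $v$ to $A_v$. When the settings make the edges of a perfect matching $\pi$ active, Lemma~\ref{lm:state} gives, with certainty,
\begin{equation}\label{eq:parity}
\prod_vA_v\prod_{e\in\pi}O_e=\prod_vq_v=s_\pi.
\end{equation}

The signs $\nu_v=q_v\mu_v$ are uniform and independent of the settings and of the $q_v$. So we obtain the same $P_1$ if $\Lambda$ distributes independent uniform signs $\nu_v$ and~\eqref{eq:honest} is replaced by
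\[A_v=\nu_v,\qquad O_{uv}=q_uq_v\nu_u\nu_v\ \text{ for active }uv.\]
This is a model in $G_*$, in which $L_v$ measures qubit $v$ and forwards $q_v$ to its children. Here Eve has copies of the $S_v$ and $\nu_v$, and the canonical purification $\ket\phi$ of $\omega$. Since $K_e$ commutes with $\omega$, we have $(K_e\ot\id)\ket\phi=(\id\ot K_e^{\mathsf T})\ket\phi$. She measures the commuting observables $K_e^{\mathsf T}$ of the active edges $e=uv$, and so learns each $q_uq_v$ with certainty. She then knows every observed variable.

To remove any fine tuning, use (F3) to choose a classical distribution $P_0$ faithful to $H_*$. Let $P$ be obtained by running $P_1$ and $P_0$ independently, so that each observed variable is a pair. Conditional mutual information is additive over the two components. Hence every conditional independence of $P$ holds in $P_0$, and with (F3) it follows that $P$ is faithful to $H_*$, and so to $G_*$. Giving Eve copies of the randomness used for $P_0$, we still have $g=1$ in $G_*$.

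It remains to show that $P\notin\cC_G$ for every $G$ to which $P$ is faithful, a class that includes $H_*$. Suppose otherwise, and write each node of $G$ as a function of its parents and of its own independent noise variable. Count each node among its own ancestors. In $H_*$, the empty set $d$-separates $S_v$ from every other observed node apart from its four children. The same then holds in $G$, so $S_v$ has no common ancestor in $G$ with any of these other nodes.

Let $\xi_v$ be the noise variables of the ancestors of $S_v$. These six collections are disjoint. Let $\lambda$ be the remaining noise variables. Then $S_v$ is a function of $\xi_v$, $A_v$ is a function of $(\lambda,\xi_v)$, and $O_{uv}$ is a function of $(\lambda,\xi_u,\xi_v)$. From now on we refer only to the $P_1$ components of these variables.

Sample $\lambda$ and, independently for each $v$ and each colour $c$, sample $\xi_v^c$ from the distribution of $\xi_v$ conditioned on $S_v=c$. For each edge $e=uv$ define the sign
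\[y_e=A_u(\lambda,\xi_u^{c(e)})\,A_v(\lambda,\xi_v^{c(e)})\,O_e(\lambda,\xi_u^{c(e)},\xi_v^{c(e)}).\]
For a perfect matching $\pi$, the samples appearing in the $y_e$ with $e\in\pi$ are distributed as the noise conditioned on $\pi$ being active. By~\eqref{eq:parity}, $\prod_{e\in\pi}y_e=s_\pi$ almost surely. Multiply these six equations. Each $y_e$ appears twice, so the left-hand side is $1$. By Lemma~\ref{lm:state} the right-hand side is $-1$, a contradiction.
\end{proof}

The proof of Theorem~\ref{th:trusted} fails in $G_*$ because the effective measurements of different observed nodes no longer commute for all values of their parents. Two edges that share a vertex are never active together, and their operators anticommute.

\section{Conclusion}
When latent nodes are parentless, non-classicality and unpredictability are the same property of a quantum correlation, in every causal structure. If the structure is not trusted and only fine tuning is excluded, the correlations that certify randomness are precisely the non-spurious ones. This confirms the proposal of~\cite{KPC} for randomness generation. If latent nodes may have parents, the two properties can come apart. The randomness of a correlation can then be spurious although its non-classicality is not, and neither conditional independences nor the causal order reveal the difference.

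Like~\cite{KPC}, we have assumed independent and identical runs, an assumption that is hard to avoid in networks~\cite{memory}. Theorem~\ref{th:trusted} depends on the data only through $\Delta_G(P)$, which can be estimated from a finite sample, whereas Theorem~\ref{th:main} takes the conditional independences of $P$ to be known exactly. The bound~\eqref{eq:bound} is too weak for practical use, and we do not know whether its exponent can be made independent of the causal structure. It also remains to determine exactly which sets of conditional independences allow an attack like that of Theorem~\ref{th:counter}.

\begin{thebibliography}{99}
\bibitem{bell} J.~S. Bell, ``On the Einstein Podolsky Rosen paradox,'' Physics \textbf{1}, 195 (1964).
\bibitem{colbeck} R. Colbeck, \emph{Quantum and relativistic protocols for secure multi-party computation}, Ph.D. thesis, University of Cambridge, arXiv:0911.3814.
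\bibitem{pironio} S. Pironio \emph{et al.}, ``Random numbers certified by Bell's theorem,'' Nature \textbf{464}, 1021 (2010).
\bibitem{wood} C.~J. Wood and R.~W. Spekkens, ``The lesson of causal discovery algorithms for quantum correlations,'' New J. Phys. \textbf{17}, 033002 (2015).
\bibitem{KPC} S. Khanna, M.~F. Pusey, and R. Colbeck, ``Spurious quantum correlations,'' arXiv:2609.04157 (2026).
\bibitem{RLWP} R. Ramanathan, Y. Liu, Y. Wu, and S. Pironio, ``No bound randomness in quantum nonlocality,'' arXiv:2509.08623 (2025).
\bibitem{KKMTV} J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner, and T. Vidick, ``Entangled games are hard to approximate,'' in \emph{Proc. FOCS} (2008), p.~447.
\bibitem{MS} C.~A. Miller and Y. Shi, ``Randomness in nonlocal games between mistrustful players,'' Quantum Inf. Comput. \textbf{17}, 595 (2017).
\bibitem{acin} A. Ac\'in, D. Cavalcanti, E. Passaro, S. Pironio, and P. Skrzypczyk, ``Necessary detection efficiencies for secure quantum key distribution and bound randomness,'' Phys. Rev. A \textbf{93}, 012319 (2016).
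\bibitem{agresti} I. Agresti \emph{et al.}, ``Experimental device-independent certified randomness generation with an instrumental causal structure,'' Commun. Phys. \textbf{3}, 110 (2020).
\bibitem{sekatski} P. Sekatski, S. Boreiri, and N. Brunner, ``Partial self-testing and randomness certification in the triangle network,'' Phys. Rev. Lett. \textbf{131}, 100201 (2023).
\bibitem{minati} G. Minati \emph{et al.}, ``Experimental randomness certification in a quantum network with independent sources,'' arXiv:2502.14658 (2025).
\bibitem{CCWW} M. Ciudad Ala\~n\'on, D. Centeno, A. Watford, and E. Wolfe, ``Certifying randomness or its lack thereof for general network scenarios,'' arXiv:2510.20993 (2025).
\bibitem{variational} ``Variational certification of randomness in quantum networks,'' arXiv:2612.30662 (2026).
\bibitem{pearl} J. Pearl, \emph{Causality}, 2nd ed. (Cambridge University Press, 2009).
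\bibitem{evans} R.~J. Evans, ``Graphs for margins of Bayesian networks,'' Scand. J. Stat. \textbf{43}, 625 (2016).
\bibitem{RGW} D. Rosset, N. Gisin, and E. Wolfe, ``Universal bound on the cardinality of local hidden variables in networks,'' Quantum Inf. Comput. \textbf{18}, 910 (2018).
\bibitem{HLP} J. Henson, R. Lal, and M.~F. Pusey, ``Theory-independent limits on correlations from generalized Bayesian networks,'' New J. Phys. \textbf{16}, 113043 (2014).
\bibitem{meek} C. Meek, ``Strong completeness and faithfulness in Bayesian networks,'' in \emph{Proc. UAI} (1995), p.~411.
\bibitem{qinflation} E. Wolfe \emph{et al.}, ``Quantum inflation: A general approach to quantum causal compatibility,'' Phys. Rev. X \textbf{11}, 021043 (2021).
\bibitem{NW} M. Navascu\'es and E. Wolfe, ``The inflation technique completely solves the causal compatibility problem,'' J. Causal Inference \textbf{8}, 70 (2020).
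\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA} (2012), p.~373.
\bibitem{BH} F.~G.~S.~L. Brand\~ao and A.~W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' Commun. Math. Phys. \textbf{353}, 469 (2017).
\bibitem{FM} C. Foreman and L. Masanes, ``Seedless extractors for device-independent quantum cryptography,'' Quantum \textbf{9}, 1654 (2025).
\bibitem{KRS} R. K\"onig, R. Renner, and C. Schaffner, ``The operational meaning of min- and max-entropy,'' IEEE Trans. Inf. Theory \textbf{55}, 4337 (2009).
\bibitem{CW} D. Centeno and E. Wolfe, ``Distinguishing quantum causal scenarios with indistinguishable classical analogs: The significance of intermediate latents,'' Phys. Rev. A \textbf{112}, 042206 (2025).
\bibitem{mermin} N.~D. Mermin, ``Simple unified form for the major no-hidden-variables theorems,'' Phys. Rev. Lett. \textbf{65}, 3373 (1990).
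\bibitem{peres} A. Peres, ``Incompatible results of quantum measurements,'' Phys. Lett. A \textbf{151}, 107 (1990).
\bibitem{arkhipov} A. Arkhipov, ``Extending and characterizing quantum magic games,'' arXiv:1209.3819 (2012).
\bibitem{kitaev} A. Kitaev, ``Anyons in an exactly solved model and beyond,'' Ann. Phys. \textbf{321}, 2 (2006).
\bibitem{memory} M. Weilenmann, C. Budroni, and M. Navascu\'es, ``Memory attacks in network nonlocality and self-testing,'' Quantum \textbf{9}, 1735 (2025).
\end{thebibliography}
\end{document}
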